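\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{On Nonparametric Instrumental Variable Analysis through Data Fusion:\\ A Second Instrument Replaces Record Linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an ordered or continuous treatment is recorded in one sample and the outcome in another, with only instruments and covariates common to both. Existing methods then restrict effect heterogeneity, pool the treatment margins, or need one instrument per margin. This paper shows that two continuous instruments generically suffice, whether the treatment has three levels or a continuum. In the nonseparable triangular model, one instrument identifies only pooled effects. With two instruments and a generic first stage, the fused data identify every weighted effect on the margins that the instruments move. Under the support condition used with linked data, this yields average treatment effects with no restriction on effect heterogeneity, even if the two populations have different propensity scores. We also give explicit identifying conditions on the first stage. For an ordered treatment, we construct an estimator that attains the minimax rate of linked data, and root-$n$ normal estimators of weighted effects. For a continuous treatment, no estimator based on fused data attains a polynomial rate.
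\end{abstract}

\section{Introduction}

Two-sample instrumental variable analysis combines a sample on an outcome $Y$ and an instrument $Z$ with a separate sample on a treatment $D$ and $Z$ (Angrist and Krueger, 1992; Inoue and Solon, 2010). Its theory concerns mainly linear models and separable moment restrictions (Graham et al., 2016; Shu and Tan, 2018; Kasenally et al., 2026; Schur et al., 2026). Zhao et al.\ (2019) studied local effects when the samples come from different populations. For binary $Z$ and $D$, Sun and Miao (2018) identified the average treatment effect under two further conditions. The effect of $D$ on $Y$ must be conditionally uncorrelated with that of $Z$ on $D$, and the populations must share a propensity score. They left general instruments and treatments as an open problem.

Non-binary treatments raise a new difficulty. An instrument moves different units across different margins of treatment at once, and the outcome sample shows only the total response. With \emph{linked} data, in which $(Y,D,Z)$ is recorded for each unit, one separates the margins by conditioning on the treatment received (Imbens and Newey, 2009). This is impossible under data fusion. One can instead use a separate instrument for each margin (Heckman et al., 2006), but a continuous treatment has infinitely many margins.

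In this paper we show that the number of continuous instruments needed is generically two, regardless of the number of margins. Theorem 1 characterizes what one instrument identifies. Theorem 2, the main result, shows that a second instrument recovers all the weighted effects that linkage could recover. Theorems 3 and 4 give explicit conditions, which cover the sequential logit and location--scale models. Theorems 5--7 show that the cost of having no linkage depends on the treatment. It is a constant factor in minimax risk for finitely many levels, and the loss of every polynomial rate for a continuum.

\section{Model}

Let $R=1$ indicate the primary population, in which effects are sought, and $R=0$ the auxiliary population. All statements are conditional on baseline covariates recorded in both samples, which we suppress. Smooth means $C^\infty$, and $\partial_\ell=\partial/\partial z_\ell$.

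\begin{assumption}[Sampling]
We observe independent random samples of $n_p$ values of $(Y,Z)$ given $R=1$ and $n_a$ values of $(D,Z)$ given $R=0$. The instrument takes values in a connected open set $\cZ\subset\R^r$, on which it has positive densities $\lambda_1$ and $\lambda_0$ in the two populations.
\end{assumption}

\subsection{Primary population}

Let $Y_d$ be the potential outcome at treatment level $d$. Let $V\in(0,1)$ be an unmeasured confounder, with unknown density $\kappa$ given $R=1$, and write $m(d,v)=E(Y_d\mid V=v,R=1)$.

\begin{assumption}[Monotone selection]
For a smooth function $\tau_s(z)$ on $S\times\cZ$, called the first stage, one of the following holds.
\begin{itemize}
\item[(O)] Ordered treatment: $S=\{1,\dots,K\}$ with $K\ge2$, $1>\tau_1>\dots>\tau_K>0$, and $D=\sum_k1\{V\le\tau_k(Z)\}$.
\item[(C)] Continuous treatment: $S=[0,1]$, $\partial\tau_s/\partial s>0$, and $D=\tau_V(Z)$.
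\end{itemize}
\end{assumption}

\begin{assumption}[Relevance]
$\partial_1\tau_s(z)>0$ for all $s$ and $z$.
\end{assumption}

\begin{assumption}[Independence and exclusion]
Given $R=1$, $Z$ is independent of $V$, and $E(Y\mid Z,V,R=1)=m(D,V)$.
\end{assumption}

These are the usual assumptions of the ordered choice and triangular models. Define
\[
\text{(O)}\quad \cH_k(u)=\{m(k,u)-m(k-1,u)\}\kappa(u),\qquad
\text{(C)}\quad \cH_s(u)=\frac{\partial m(u,s)}{\partial u}\,\kappa(s),
\]
with $\cH_k=0$ outside $(0,1)$. Thus $\cH$ is the marginal treatment effect (Heckman and Vytlacil, 2005) times the density of the units to whom it applies. We assume that $Y$ and each $Y_d$ are integrable. In case (C) we also assume that $m(\cdot,v)$ is locally absolutely continuous and that $\cH$ is integrable on bounded sets. Effects may otherwise depend on the dose and the confounder in any way.

Write $ds$ for counting measure in case (O) and Lebesgue measure in case (C). For bounded $w$ with bounded support, consider the weighted effect
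\[
\Delta_w=\langle w,\cH\rangle=\iint w_s(u)\cH_s(u)\,du\,ds .
\]
For $d<d'$, the average treatment effect $E(Y_{d'}-Y_d\mid R=1)$ has $w=1\{d<s\le d',\,0<u<1\}$ in case (O) and $w=1\{d<u\le d'\}$ in case (C).

For $B\subset\cZ$ let $\Omega(B)=\{(s,\tau_s(z)):s\in S,\ z\in B\}$. The set $\Omega=\Omega(\cZ)$ consists of the margins that the instrument moves. Outside $\Omega$, the function $\cH$ involves potential outcomes that are never realized, so even linked data do not identify it.

\subsection{Auxiliary population}

\begin{assumption}[Shared selection rule]
Given $R=0$, assumption 2 holds with the same $\tau$, and $V$ is uniform on $(0,1)$ and independent of $Z$.
\end{assumption}

Uniformity fixes the scale of $V$. The auxiliary law identifies $\tau$, since $\tau_k(z)=\mathrm{pr}(D\ge k\mid Z=z,R=0)$ in case (O), and $\tau_s(z)$ is the conditional $s$-quantile of $D$ in case (C). The propensity scores of the two populations agree if $\kappa=1$, but we do not require this. Assumptions 1--5 are maintained throughout.

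\subsection{Nonparametric identification}

\begin{lemma}
With $\omega=E(Y_0\mid R=1)$, the regression $\mu(z)=E(Y\mid Z=z,R=1)$ satisfies
\begin{equation}\label{eq:mu}
\mu=\omega+T\cH,\qquad\text{where}\quad TH(z)=\int_S\int_0^{\tau_s(z)}H_s(u)\,du\,ds .
\end{equation}
\end{lemma}

A quantity is \emph{identified} at $\tau$ if it has the same value in any two models with first stage $\tau$ and the same laws for the two samples.

\begin{theorem}[One instrument]
Let $r=1$ and let $w$ vanish outside $\Omega$. Then $\Delta_w$ is identified if and only if $w_s\{\tau_s(z)\}=G(z)$ almost everywhere, for some $G$ that does not depend on $s$. In that case $\Delta_w=\int G\mu'\,dz$.
\end{theorem}

The identified effects are thus the combinations of the average causal responses of Angrist and Imbens (1995). However strong the instrument, no average treatment effect is identified in case (C), and only $E(Y_K-Y_0\mid R=1)$ can be identified in case (O).

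\begin{definition}
The first stage \emph{separates} on an open set $B\subset\cZ$ if every $H$ that is integrable on bounded sets and has $TH$ constant on $B$ vanishes almost everywhere on $\Omega(B)$.
\end{definition}

By Lemma 1, separation implies that $\cH$ is identified on $\Omega(B)$ from instrument values in $B$ alone.

Fix a countable union of compact sets $\Omega_0\subset S\times\R$, possibly empty. Let $\mathcal T(\Omega_0)$ be the set of first stages that satisfy assumptions 2 and 3 and have $\Omega\supset\Omega_0$. Give it the topology of uniform convergence of all derivatives on compact sets.

\begin{theorem}[Two instruments]
Let $r\ge2$, in either case (O) or case (C). There is a dense subset of $\mathcal T(\Omega_0)$, which is a countable intersection of open sets, whose members separate on every open subset of $\cZ$. At each such first stage, $\cH$ is identified almost everywhere on $\Omega$. Hence $\Delta_w$ is identified for every $w$ that vanishes outside $\Omega$.
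\end{theorem}

We call these first stages \emph{generic}. The exceptional set does not depend on the outcome model, so one generic $\tau$ works for every $\cH$, however irregular. The role of $\Omega_0$ is to let us impose a support condition.

\begin{corollary}
Let $r\ge2$. Take $\Omega_0=S\times(0,1)$ in case (O) and $\Omega_0=[0,1]\times\{d,d'\}$ in case (C). At a generic $\tau\in\mathcal T(\Omega_0)$, both $E(Y_d\mid R=1)$ and $E(Y_{d'}\mid R=1)$ are identified, and so is the average treatment effect.
\end{corollary}

\begin{remark}
In case (C), this is the common support condition of Imbens and Newey (2009). The density $\kappa$ is never needed, because population means involve the marginal effect only through $\cH$. If assumption 4 and the regularity conditions hold for each outcome $1\{Y\le y\}$, the corollary also identifies quantile treatment effects.
\end{remark}

\begin{remark}
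The idea behind Theorem 2 is as follows. Each term in (\ref{eq:mu}) is constant along the level curves of $\tau_s$, which are graphs over $z_2$ by assumption 3. Averaging $\mu$ against a rapid oscillation in $z_2$ therefore gives almost zero, whatever $\cH$ is. If the first stage at some margins contains even a tiny oscillation of that frequency, their effects dominate the average.
\end{remark}

\subsection{Explicit conditions on the first stage}

Some familiar first stages are exceptional. If $\tau$ depends on $z$ through one index, as in the ordered probit model, there is effectively one instrument. If $r=2$, $K\ge3$ and each $\operatorname{logit}\tau_k$ is affine, these logits satisfy an affine relation and separation fails locally. We therefore give conditions that apply to a specified $\tau$.

In case (O), let $A_J(z)$ have rows indexed by multi-indices $\alpha$ with $1\le|\alpha|\le J$, columns indexed by $(k,j)$ with $k\le K$ and $1\le j\le J$, and entries
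\[
\partial_x^\alpha\{\tau_k(x)-\tau_k(z)\}^j/j!\ \big|_{x=z}.
\]
The \emph{rank condition of order $J$} is that $A_J(z)$ has full column rank. Order one is the classical condition on the Jacobian, which needs $r\ge K$. Under the rank condition, put $L_k=\sum_\alpha c_{k\alpha}(z)\partial^\alpha$, where $(c_{k\alpha})_\alpha$ is row $(k,1)$ of $(A_J^TA_J)^{-1}A_J^T$.

\begin{theorem}[Ordered treatment]
Let $B\subset\cZ$ be a ball.
\begin{itemize}
\item[(a)] If the rank condition of some order holds on $B$, then $\tau$ separates on $B$, and
\begin{equation}\label{eq:liv}
\cH_k\{\tau_k(z)\}=L_k\mu(z)
\end{equation}
as distributions on $B$. If $\tau$ is real analytic, the rank condition at a single point implies separation on every open set.
\item[(b)] Suppose that the gradients $\nabla\tau_k$ are pairwise linearly independent on $B$. If the rank condition of order $\binom K2$ fails throughout $B$, then there are a ball $B'\subset B$ and a smooth $H$, not zero on $\Omega(B')$, with $TH$ constant on $B'$.
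\item[(c)] Let $\cZ=\R^2$ and $\tau_k(z)=\prod_{l\le k}\{1+\exp(-\theta_l-\beta_l^Tz)\}^{-1}$, with each $\beta_{l1}>0$. For every $K$ and Lebesgue-almost every $(\theta,\beta)$, pairwise independence and the rank condition of order $\binom K2$ hold at almost every $z$. All average treatment effects are then identified.
\end{itemize}
\end{theorem}

Part (c) concerns the sequential logit model, widely used for years of schooling (Mare, 1980). Two instruments identify the effect of each year, and neither has to be excluded from any transition.

\begin{theorem}[Continuous treatment]
Let $r=2$. Then $\cH$ is identified on $\Omega$ in each of the following submodels.
\begin{itemize}
\item[(a)] The first stage is $\tau_s(z)=z_1+z_2e(s)$ on $\cZ=\R\times(b_0,b_1)$, with $0<b_0<b_1$, and $m$ and $\kappa$ are bounded.
\item[(b)] The first stage is real analytic on a neighbourhood of $[0,1]\times\cZ$, and
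\begin{equation}\label{eq:twist}
\frac{\partial}{\partial s}\left\{\frac{\partial_2\tau_s(z)}{\partial_1\tau_s(z)}\right\}\ne0\quad\text{for all }s,z.
\end{equation}
Moreover, $\cH_s(u)=0$ for $u\le0$, and some $z_0\in\cZ$ has $\tau_s(z_0)\le0$ for all $s$.
\end{itemize}
\end{theorem}

In (a), one instrument shifts the location of the dose and the other shifts its scale, by however little. In (b), the dose received is $\max(D,0)$, and some instrument value leaves everyone untreated. Condition (\ref{eq:twist}) says that the relative strength of the instruments changes monotonically across quantiles of the dose.

\section{Estimation}

In this section potential outcomes lie in $[0,1]$, the densities $\lambda_0,\lambda_1$ are smooth, and $\cZ$ is bounded. We assume that $\tau$ extends to a neighbourhood of $\bar\cZ$ with assumptions 2 and 3 intact. Constants may depend on $\tau$, $\lambda_0$ and $\lambda_1$.

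\subsection{Minimax estimation for an ordered treatment}

Let $B$ be a ball with $\bar B\subset\cZ$. Assume that pairwise independence of the gradients and the rank condition of some order $J$ hold on $\bar B$. Formula (\ref{eq:liv}) uses up to $J$ derivatives of $\mu$, which suggests that rates worsen as $K$ grows. The next lemma shows that only one derivative is really lost.

\begin{lemma}
For each $k$ and each compact interval $I\subset\tau_k(B)$, there is a constant $C$ such that, for all absolutely continuous $M_1,\dots,M_K$ on $[0,1]$,
\[
\inf_{c\in\R}\|M_k-c\|_{L^2(I)}\le C\Big\|\sum_lM_l\circ\tau_l\Big\|_{L^2(B)} .
\]
\end{lemma}

Let $\mathcal M_\gamma$ be the model in which each $\cH_k$ lies in a fixed H\"older ball of order $\gamma>0$ on $[0,1]$, and write $M_k(u)=\int_0^u\cH_k$. We use pilot estimators $\hat\tau\in[0,1]^K$, $\hat\lambda_0$ and $\hat\lambda_1$. Their mean squared uniform errors on $\bar B$ must be $O(n^{-1+\epsilon})$ in their own sample size $n$, for a sufficiently small $\epsilon>0$. The derivatives of $\hat\tau$ up to order $2J$ must be uniformly consistent. Since the targets are smooth, kernel estimators of high enough order have these properties.

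Put $\delta=n_p^{-(\gamma+1)/(2\gamma+3)}$. Take a uniform $\delta$-net of the vectors $(\omega,M_1,\dots,M_K)$ with $\omega\in[0,1]$ and each $\cH_k$ in the H\"older ball. By the standard entropy bound, it can be chosen with log-cardinality $O(\delta^{-1/(\gamma+1)})$. Let $(\hat\omega,\hat M)$ minimize, over the net, the primary-sample criterion
\[
\sum_{i:\,Z_i\in B}\Big[Y_i-\omega-\sum_kM_k\{\hat\tau_k(Z_i)\}\Big]^2 .
\]
Set $\hat\cH_k=\hat M_k'$ and $\hat\mu=\hat\omega+\sum_k\hat M_k\circ\hat\tau_k$.

\begin{theorem}
Suppose that $n_a\ge n_p^{c}$ for some $c>(2\gamma+2)/(2\gamma+3)$. For every nondegenerate compact interval $I\subset\tau_k(B)$,
\[
\sup_{\mathcal M_\gamma}E\|\hat\cH_k-\cH_k\|^2_{L^2(I)}=O\big(n_p^{-2\gamma/(2\gamma+3)}\big).
\]
No estimator has a faster minimax rate, even if it uses $n_p$ linked observations and knows $\tau$, $\kappa$ and $\lambda_1$.
\end{theorem}

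\subsection{Semiparametric estimation of weighted effects}

Let each $w_k$ be smooth with compact support in $\tau_k(B)$. For a nonnegative $\chi\in C_c^\infty(B)$, let $\rho_k$ be the density of the image of $\chi\,dz$ under $\tau_k$. It is smooth because $\nabla\tau_k\neq0$. Choose $\chi$ so that $\rho_k>0$ on the support of $w_k$. With $L_k^*$ the formal adjoint of $L_k$, formula (\ref{eq:liv}) gives
\begin{equation}\label{eq:g}
\Delta_w=\int g\mu\,dz=E\left\{\frac{g(Z)Y}{\lambda_1(Z)}\,\Big|\,R=1\right\},\qquad
g=\sum_kL_k^*\big\{\chi\cdot(w_k/\rho_k)\circ\tau_k\big\}.
\end{equation}
This is the counterpart of the weighting formula in Theorem 1 of Sun and Miao (2018). Let $\hat g$ be obtained by replacing $\tau$ with $\hat\tau$, and define
\[
\hat\Delta_w=\int\hat g\hat\mu\,dz+\hat E_p\Big\{\frac{\hat g}{\hat\lambda_1}(Y-\hat\mu)\Big\}
-\hat E_a\Big[\frac{\hat g}{\hat\lambda_0}\sum_k\hat\cH_k(\hat\tau_k)\{1(D\ge k)-\hat\tau_k\}\Big].
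\]
The fitted functions use half of each sample, and $\hat E_p,\hat E_a$ average over the other halves. We then exchange the halves and average the two results (Chernozhukov et al., 2018).

\begin{theorem}
In $\mathcal M_\gamma$, if $n_p/n_a\to\varrho<\infty$, then $n_p^{1/2}(\hat\Delta_w-\Delta_w)$ converges in distribution to a centred normal law with variance
\[
\int g^2\left[\frac{\operatorname{var}(Y\mid Z=z,R=1)}{\lambda_1}
+\varrho\,\frac{\operatorname{var}\{\sum_k\cH_k(\tau_k)1(D\ge k)\mid Z=z,R=0\}}{\lambda_0}\right]dz .
\]
\end{theorem}

\subsection{The cost of data fusion for a continuous treatment}

Consider case (C) with $\tau$ known and $\kappa=1$. Let $\Delta=E(Y_{d'}-Y_d\mid R=1)$, where $d<d'$ satisfy the support condition of Corollary 1. Let $m-1/2$ range over a H\"older ball of order $\gamma\ge1$ on $\R\times[0,1]$. Linked data reveal $V$, so local averaging of $Y$ given $(D,V)$ estimates $\Delta$ at a polynomial rate.

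\begin{theorem}
For every such first stage, every number of instruments and every $c>0$, estimators based on fused data satisfy
$n_p^{c}\inf_{\hat\Delta}\sup E|\hat\Delta-\Delta|\to\infty$.
\end{theorem}

\section{Comparison to some existing results}

Sun and Miao (2018) restrict the association between treatment effects and instrument effects, and Hartwig et al.\ (2026) weaken the homogeneity conditions of two-sample Mendelian randomization. We impose no condition of this kind, but we use monotone selection and continuous instruments, so the models are not nested. Zhao et al.\ (2019) found that the magnitude of a local effect requires the same distribution of first-stage noise in both samples. This agrees with our results, since normalizing a local effect requires $\kappa$, whereas a population average does not.

Nonparametric instrumental regression (Newey and Powell, 2003) uses only the two marginal laws, but its additive error rules out dependence of the marginal effect on $V$. The ordered choice analysis of Heckman et al.\ (2006) allows this dependence and varies each threshold separately, which is order one in Theorem 3. With linked data and more general selection rules, Lee and Salani\'e (2018) also use as many continuous instruments as thresholds. Genericity results for completeness (Chen et al., 2014; Andrews, 2017) are the closest in spirit to Theorem 2. They do not apply here, because the law of $(D,V)$ given $Z$ is carried by a curve and has a fixed $V$-marginal.

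Several of our tools come from other fields. Identities $\sum_kM_k\circ\tau_k=\text{constant}$ are the abelian relations of web geometry, where it is classical that a generic web has none (Blaschke and Bol, 1938). The matrices $A_J$, the dimension bound and the connection used for Theorem 3(b) come from that literature (H\'enaut, 2004; Dufour and Lehmann, 2017). It treats finitely many terms and does not cover case (C). Theorem 4(a) adapts the tomographic view of random coefficient models (Beran et al., 1996), and Theorem 4(b) applies the method of Boman and Quinto (1987). Lemma 2 starts from marginal integration (Linton and Nielsen, 1995) and corrects for the regressors lying on a surface. Theorem 7 reflects the severe ill-posedness familiar from instrumental regression (Chen and Reiss, 2011).

\section{Discussion}

When records cannot be linked, the results suggest looking for a second instrument that acts differently at low and high doses. A second instrument that moves the same index as the first does not help, however strong it is.

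Several limits remain. Both instruments must be continuous, and selection must be monotone in a scalar confounder. Genericity in Theorem 2 is topological, and in case (C) our explicit conditions are sufficient only. Theorems 5 and 6 concern interior margins, so they do not give a rate for the average treatment effect itself. Their constants may be large when $K$ is large or the rank condition nearly fails. We do not claim that $\hat\Delta_w$ is efficient, and its finite-sample behaviour remains to be studied.

\section*{References}
{\small\setlength{\parindent}{0pt}
Andrews, D. (2017). Examples of $L^2$-complete and boundedly-complete distributions. \emph{J. Econometrics} 199.\par
Angrist, J. and Imbens, G. (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. \emph{J. Amer. Statist. Assoc.} 90.\par
Angrist, J. and Krueger, A. (1992). The effect of age at school entry on educational attainment. \emph{J. Amer. Statist. Assoc.} 87.\par
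Beran, R., Feuerverger, A. and Hall, P. (1996). On nonparametric estimation of intercept and slope distributions in random coefficient regression. \emph{Ann. Statist.} 24.\par
Blaschke, W. and Bol, G. (1938). \emph{Geometrie der Gewebe}. Springer.\par
Boman, J. and Quinto, E. T. (1987). Support theorems for real-analytic Radon transforms. \emph{Duke Math. J.} 55.\par
Chen, X., Chernozhukov, V., Lee, S. and Newey, W. (2014). Local identification of nonparametric and semiparametric models. \emph{Econometrica} 82.\par
Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27.\par
Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.\par
Dufour, J.-P. and Lehmann, D. (2017). Rank of ordinary webs in codimension one: an effective method. arXiv:1703.03725.\par
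Graham, B., Pinto, C. and Egel, D. (2016). Efficient estimation of data combination models by the method of auxiliary-to-study tilting. \emph{J. Bus. Econom. Statist.} 34.\par
Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.\par
Hartwig, F., Davies, N. and Davey Smith, G. (2026). Towards more plausible point-identifying assumptions in two-sample Mendelian randomization. arXiv:2609.30640.\par
Heckman, J., Urzua, S. and Vytlacil, E. (2006). Understanding instrumental variables in models with essential heterogeneity. \emph{Rev. Econ. Statist.} 88.\par
Heckman, J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73.\par
H\'enaut, A. (2004). On planar web geometry through abelian relations and connections. \emph{Ann. Math.} 159.\par
H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.\par
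Imbens, G. and Newey, W. (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77.\par
Inoue, A. and Solon, G. (2010). Two-sample instrumental variables estimators. \emph{Rev. Econ. Statist.} 92.\par
Kasenally, F., Guan, R. and Windmeijer, F. (2026). Two-sample IV: efficient estimation, overidentification testing, weak-instrument tests and inference. arXiv:2606.20240.\par
Lee, S. and Salani\'e, B. (2018). Identifying effects of multivalued treatments. \emph{Econometrica} 86.\par
Linton, O. and Nielsen, J. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. \emph{Biometrika} 82.\par
Mare, R. (1980). Social background and school continuation decisions. \emph{J. Amer. Statist. Assoc.} 75.\par
Mazzucchelli, M., Salo, M. and Tzou, L. (2023). A general support theorem for analytic double fibration transforms. arXiv:2306.05906.\par
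Newey, W. and Powell, J. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71.\par
Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.\par
Shu, H. and Tan, Z. (2018). Improved methods for moment restriction models with marginally incompatible data combination. arXiv:1808.03786.\par
Sun, B. and Miao, W. (2018). On semiparametric instrumental variable estimation of average treatment effects through data fusion. arXiv preprint.\par
Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.\par
Zhao, Q., Wang, J., Spiller, W., Bowden, J. and Small, D. (2019). Two-sample instrumental variable analyses using heterogeneous samples. \emph{Statist. Sci.} 34.\par}

\bigskip
\begin{center}{\large\bf Appendix}\end{center}

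For negative results we use \emph{binary models}. These have $\kappa=1$ and $Y_d=1\{U\le m(d,V)\}$, where $U$ is uniform and independent of $(Z,V)$, and $m$ takes values in $[0,1]$. In such a model, $\mu$ determines the law of $Y$ given $Z$.

\subsection*{Proof of Lemma 1}

By assumption 4, $\mu(z)=\int m\{D(z,v),v\}\kappa(v)\,dv$, where $D(z,v)$ is given by assumption 2. In case (O), substitute
\[
m\{D(z,v),v\}=m(0,v)+\sum_k\{m(k,v)-m(k-1,v)\}1\{v\le\tau_k(z)\}.
\]
In case (C), substitute $m\{\tau_v(z),v\}=m(0,v)+\int_0^{\tau_v(z)}\partial_um(u,v)\,du$. The resulting version of $\mu$ is continuous, so it is determined at every $z\in\cZ$. \qed

\subsection*{Proof of Theorem 1}

By Fubini's theorem and a change of variables, $\mu$ is locally absolutely continuous and
\[
\mu'(z)=\int\cH_s(\tau_s)\tau_s'\,ds,\qquad \Delta_w=\iint w_s(\tau_s)\cH_s(\tau_s)\tau_s'\,dz\,ds .
\]
This proves sufficiency.

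If the condition fails, there are a bounded $\psi$ with $\int\psi\,ds=0$ and a function $\chi\in C_c^\infty(\cZ)$ such that $\iint\psi(s)\chi(z)w_s\{\tau_s(z)\}\,dz\,ds\ne0$. Define $H_s\{\tau_s(z)\}=\psi(s)\chi(z)/\tau_s'(z)$, with $H=0$ outside $\Omega$. Then $H$ is bounded with bounded support, $TH$ equals a constant $c$, and $\langle w,H\rangle\ne0$.

For small $|t|$, take the binary model with $m(d,v)=1/2-tc+t\sum_{k\le d}H_k(v)$ in case (O), and $m(d,v)=1/2-tc+t\int_0^dH_v$ in case (C). Every such model has $\mu=1/2$, while $\Delta_w=t\langle w,H\rangle$. \qed

\subsection*{Proof of Theorem 2}

\emph{Step 1: the space.} On each compact set, the strict inequalities in assumptions 2 and 3 are open conditions. So $\mathcal T(\emptyset)$ is a $G_\delta$ subset of the Fr\'echet space $C^\infty(S\times\cZ)$. By assumption 3 and connectedness, $(s,u)\in\Omega$ if and only if $\tau_s(z)<u<\tau_s(z')$ for some $z,z'$. It follows that containing a given compact set in $\Omega$ is an open condition on $\tau$. Thus $\mathcal T(\Omega_0)$ is also a $G_\delta$ set, and Baire's theorem applies to it.

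\emph{Step 2: weights that are identified.} Let $B$ be an open box with compact closure in $\cZ$, and write $z=(z_1,y)$ with $y=(z_2,\dots,z_r)$. For $\phi\in C_c^\infty(B)$ define
\begin{equation}\label{eq:P}
P_\tau\phi(s,u)=-\int\partial_1\phi(z)\,1\{\tau_s(z)\ge u\}\,dz=\int\phi\{a(s,u,y),y\}\,dy .
\end{equation}
Here $a$ solves $\tau_s(a,y)=u$ in $B$, and the last integrand is zero if there is no solution. The function $P_\tau\phi$ is bounded and vanishes outside the bounded set $\Omega(B)$. Since $\int\partial_1\phi=0$, Fubini's theorem gives
\begin{equation}\label{eq:dual}
\langle P_\tau\phi,H\rangle=-\int\partial_1\phi\cdot TH\,dz .
\end{equation}

We need two properties of $P_\tau$. First, $\tau\mapsto P_\tau\phi$ is continuous into the supremum norm. Indeed, changing $\tau$ by at most $\eta$ alters the indicator in (\ref{eq:P}) only on $\{z\in B:|\tau_s(z)-u|\le\eta\}$. This set has measure $O(\eta)$ uniformly in $(s,u)$, because $\partial_1\tau$ is bounded below on $S\times\bar B$.

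Second, the last integrand in (\ref{eq:P}) is a smooth compactly supported function of $y$. By the implicit function theorem, each of its derivatives is bounded uniformly in $(s,u)$. Repeated integration by parts in $z_2$ gives
\begin{equation}\label{eq:decay}
\|P_\tau(\phi\cos Nz_2)\|_\infty=O(N^{-j})\quad\text{for every }j .
\end{equation}

\emph{Step 3: open dense sets.} For $\psi\in C^\infty(S)$, $\chi\in C_c^\infty(B)$ and $\eta>0$, let $\mathcal O(B,\psi,\chi,\eta)$ be the set of $\tau\in\mathcal T(\Omega_0)$ such that
\[
\|P_\tau\phi-\psi\,P_\tau\chi\|_\infty<\eta\quad\text{for some }\phi\in C_c^\infty(B).
\]
It is open by the first property. To prove density, fix $\tau$ and choose $\phi\in C_c^\infty(B)$ equal to $z_1$ near the support of $\chi$. Put $e_N=\|P_\tau(\phi\cos Nz_2)\|_\infty$ and $\epsilon_N=e_N^{1/2}+e^{-N}$. Define
\[
\Phi_s(z)=\big(z_1+\epsilon_N\psi(s)\chi(z)\cos Nz_2,\ y\big),\qquad
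\tau^N_s=\tau_s\circ\Phi_s^{-1},\qquad
\phi_N=\frac{2}{\epsilon_N}\,\phi\cos Nz_2 .
\]
By (\ref{eq:decay}), $\epsilon_NN^j\to0$ for every $j$. So $\Phi_s$ tends to the identity with all derivatives in $(s,z)$, and it equals the identity outside the support of $\chi$. For large $N$ it is therefore a diffeomorphism of $B$ and of $\cZ$. Hence $\tau^N$ has the same $\Omega$ as $\tau$, belongs to $\mathcal T(\Omega_0)$, and converges to $\tau$.

The map $\Phi_s$ preserves $y$ and carries the level sets of $\tau_s$ to those of $\tau_s^N$. So $P_{\tau^N}f(s,\cdot)=P_\tau(f\circ\Phi_s)(s,\cdot)$ for every $f\in C_c^\infty(B)$. By the choice of $\phi$, for large $N$ we have exactly
\[
\phi_N\circ\Phi_s=\phi_N+2\psi(s)\chi\cos^2Nz_2=\phi_N+\psi(s)\chi+\psi(s)\chi\cos2Nz_2 .
\]
Consequently
\[
\|P_{\tau^N}\phi_N-\psi P_\tau\chi\|_\infty\le2e_N/\epsilon_N+\|\psi\|_\infty\|P_\tau(\chi\cos2Nz_2)\|_\infty\to0 .
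\]
Since also $P_{\tau^N}\chi\to P_\tau\chi$ uniformly, $\tau^N\in\mathcal O(B,\psi,\chi,\eta)$ for large $N$.

\emph{Step 4: conclusion.} Intersect these sets over boxes $B$ with rational corners, over $\eta=1,1/2,1/3,\dots$, and over countable uniformly dense families of $\psi$ and $\chi$. The intersection is a dense $G_\delta$ set. Let $\tau$ belong to it, and let $TH$ be constant on one of the boxes $B$.

By (\ref{eq:dual}), $\langle P_\tau\phi,H\rangle=0$ for all $\phi\in C_c^\infty(B)$. As $H$ is integrable on $\Omega(B)$, uniform approximation gives
\[
0=\langle\psi P_\tau\chi,H\rangle=\iint\psi(s)\chi(z)H_s\{\tau_s(z)\}\,\partial_1\tau_s(z)\,dz\,ds
\]
for all $\psi,\chi$ in the dense families. Thus $H_s\{\tau_s(z)\}=0$ almost everywhere on $S\times B$. Since $\partial_1\tau>0$, it follows that $H=0$ almost everywhere on $\Omega(B)$. Every open subset of $\cZ$ is a countable union of such boxes, so $\tau$ separates on it. Identification follows by applying this to the difference of two candidates for $\cH$. \qed

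\subsection*{Proof of Corollary 1}

In case (O), all of $\cH$ is identified. So are $\omega=\mu-T\cH$ and $E(Y_d\mid R=1)=\omega+\sum_{k\le d}\int\cH_k$. In case (C), for any $z$,
\[
E(Y_d\mid R=1)=\mu(z)-\int_0^1\int_d^{\tau_s(z)}\cH_s(u)\,du\,ds .
\]
The region of integration lies in $\Omega$, because $\tau_s(\cZ)$ is an interval containing $d$. The same holds for $d'$. \qed

\subsection*{Proof of Theorem 3}

\emph{(a)} For smooth $H$, the chain rule gives
\[
\{\partial^\alpha TH(z)\}_\alpha=A_J(z)\,\big[H_k^{(j-1)}\{\tau_k(z)\}\big]_{k,j},
\]
so $L_kTH=H_k\circ\tau_k$. If smooth functions $H^n$ tend to $H$ in $L^1$, then $TH^n\to TH$ uniformly. Also $H^n_k\circ\tau_k\to H_k\circ\tau_k$ locally in $L^1$, by assumption 3. The identity therefore holds in distributions for integrable $H$. Since $L_k$ annihilates constants, (\ref{eq:liv}) and separation follow.

For analytic $\tau$, a minor that is nonzero at one point is nonzero on an open set of full measure. So $H_k\circ\tau_k=0$ almost everywhere on any open set where $TH$ is constant, and separation follows from assumption 3.

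\emph{(b)} Put $J=\binom K2$, $E_j(z)=\ker A_j(z)$ and $\delta_k=\tau_k(x)-\tau_k(z)$. Then $b=(b_{ki})$ lies in $E_j(z)$ if and only if
\[
\sum_k\sum_{i=1}^jb_{ki}\delta_k^i/i!=O(|x-z|^{j+1}).
\]
Truncation maps $E_j$ into $E_{j-1}$, where $E_0=\{0\}$. Its kernel is the space of linear relations among the $K$ polynomials $x\mapsto(\nabla\tau_k^Tx)^j$. Any $j+1$ or fewer of these are linearly independent, as one sees by restricting to a generic plane and using a Vandermonde determinant. The kernel thus has dimension at most $\max(K-j-1,0)$. It follows that $\dim E_{K-1}\le\binom{K-1}2$, and that truncation is injective for $j\ge K-1$. For $K=2$ the hypothesis of (b) cannot hold, so let $K\ge3$.

Shrink $B$ so that $A_1,\dots,A_J$ have constant rank. The dimensions of $E_{K-1},\dots,E_J$ form a nonincreasing list of $\binom{K-1}2+1$ integers between $1$ and $\binom{K-1}2$. Hence truncation $E_{j+1}\to E_j$ is an isomorphism of nonzero vector bundles for some $j\ge K-1$.

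Extend each smooth section $b$ of $E_j$ uniquely to $E_{j+1}$, and set
\[
(\mathcal D_\ell b)_{ki}=\partial_\ell b_{ki}-b_{k,i+1}\,\partial_\ell\tau_k,\qquad 1\le i\le j .
\]
The smooth function $\sum_k\sum_{i\le j+1}b_{ki}(z)\delta_k^i/i!$ is $O(|x-z|^{j+2})$. Its derivative in $z_\ell$ is therefore $O(|x-z|^{j+1})$. Since $\sum_kb_{k1}\partial_\ell\tau_k=0$, this says that $\mathcal D_\ell b\in E_j$. So $\mathcal D$ is a connection on $E_j$.

For $i\le j-1$,
\[
(\mathcal D_\ell\mathcal D_{\ell'}b)_{ki}=\partial_\ell\partial_{\ell'}b_{ki}
-\partial_\ell b_{k,i+1}\partial_{\ell'}\tau_k-\partial_{\ell'}b_{k,i+1}\partial_\ell\tau_k
-b_{k,i+1}\partial_\ell\partial_{\ell'}\tau_k+b_{k,i+2}\partial_\ell\tau_k\partial_{\ell'}\tau_k ,
\]
which is symmetric in $(\ell,\ell')$. The curvature thus has zero truncation to $E_{j-1}$, and it vanishes by injectivity.

By Frobenius' theorem, there is a nonzero section with $\mathcal Db=0$ on a small ball. It satisfies $\nabla b_{ki}=b_{k,i+1}\nabla\tau_k$. After further shrinking, $b_{k1}=H_k\circ\tau_k$ for smooth $H_k$. These functions do not all vanish, since otherwise $b=0$. Finally, $\nabla TH=\sum_kb_{k1}\nabla\tau_k=0$.

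\emph{(c)} The relevant minors are analytic in $(\theta,\beta,z)$. It therefore suffices to find one parameter value and one point where both conditions hold. We use induction on $K$. For $K=2$, take $\beta_1$ and $\beta_2$ linearly independent.

Suppose that both conditions hold for $\tau_1,\dots,\tau_{K-1}$ on a ball. The matrix $A_n$ of these functions has $n(n+3)/2$ rows and $(K-1)n$ columns. For large $n$, its left kernel has a nonzero smooth section on a smaller ball. This section is a differential operator $L$, with no term of order zero, such that $L(f\circ\tau_k)=0$ for all smooth $f$ and all $k<K$. Let $q$ be its order. Move the origin to a point of the ball where its principal symbol $p$, a homogeneous polynomial of degree $q$, is nonzero. This changes only the intercepts.

Put $c=\nabla\log\tau_{K-1}(0)\neq0$. Choose $b\in\R^2$ not parallel to $c$, with $b_1<0$ and $p(b)\ne0$. Set $\theta_K=\log t$, $\beta_K=-tb$ and $x=tz$. As $t\to\infty$,
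\[
U_t(x):=t\{\log\tau_K(x/t)-\log\tau_{K-1}(0)\}\to U(x):=c^Tx-e^{b^Tx},\qquad t^{-q}L\to p(\partial_x),
\]
locally uniformly with all derivatives. Write
\[
t^{-q}L\{f(U_t)\}=\sum_{i=1}^qa_{i,t}(x)f^{(i)}(U_t).
\]
By Fa\`a di Bruno's formula, the limit $a_i$ of $a_{i,t}$ is a polynomial of degree $i$ in $e^{b^Tx}$. Its leading coefficient is $(-1)^ip(b)$ times the number of partitions of $q$ objects into $i$ blocks, which is nonzero. So $a_1,\dots,a_q$ are linearly independent analytic functions of $b^Tx$, and their Wronskian has only isolated zeros.

The vector field $X_t=(\partial_{x_2}U_t)\partial_{x_1}-(\partial_{x_1}U_t)\partial_{x_2}$ annihilates $U_t$. Its limit $X$ satisfies $X(b^Tx)=c_2b_1-c_1b_2$, a nonzero constant. Hence $\det(X^{j-1}a_i)_{i,j\le q}$ is a nonzero multiple of the Wronskian. Choose $x_0$ where this determinant is nonzero and where $\nabla U=c-e^{b^Tx_0}b$ is parallel to none of the $\nabla\tau_k(0)$, $k<K$. For large $t$, on a ball $B$ about $x_0/t$, the $K$ gradients are then pairwise independent and $\det(X_t^{j-1}a_{i,t})\ne0$.

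Suppose that $H$ is smooth and $TH$ is constant on a ball $B'\subset B$. Write the $K$th term of $TH$ as $f(U_t)$. Applying $L$ and then powers of $X_t$ gives $\sum_i(X_t^{j-1}a_{i,t})f^{(i)}(U_t)=0$ for $1\le j\le q$. So $f'(U_t)=0$, and the $K$th term is constant. By (a) and the induction hypothesis, the other terms are constant too. Thus $H=0$ on $\Omega(B')$. By (b), the rank condition of order $\binom K2$ holds somewhere in $B$, which completes the induction.

Each $\tau_k$ takes every value in $(0,1)$, so the last claim follows from (a). \qed

\subsection*{Proof of Theorem 4}

\emph{(a)} Let $M_s(u)$ be the difference between two candidates for $m(u,s)\kappa(s)$. It is bounded, and $\int M_s\{z_1+z_2e(s)\}\,ds=0$ on $\cZ$. Let $F_s$ be the convolution of $M_s$ with a Schwartz function whose Fourier transform has compact support. Then $F_s$ is entire, and each derivative is bounded on horizontal strips, uniformly in $s$.

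For real $z_1$, the function $z_2\mapsto\int F_s\{z_1+z_2e(s)\}\,ds$ is entire and vanishes on $(b_0,b_1)$, hence everywhere. Differentiating $j$ times at $z_2=0$ gives $\partial_1^j\int F_s(z_1)e(s)^j\,ds=0$. A bounded polynomial is constant, so $\int F_s'(z_1)e(s)^j\,ds=0$ for all $j\ge0$. Since $e$ is continuous and strictly increasing, polynomials in $e$ are dense in $C[0,1]$. So $F_s$ is constant for almost every $s$. Letting the Schwartz function run through an approximate identity shows that $M_s$ is constant. The two candidates therefore have the same $\cH$.

\emph{(b)} We use two known results on the analytic wave front set $WF_A$.

(i) Let $\tau$ be analytic on $I\times B$, for an open interval $I$ and a ball $B$, and let it satisfy assumption 3 and (\ref{eq:twist}) there. Put $\Gamma_z=\{(s,\tau_s(z)):s\in I\}$. Let $f$ be integrable with compact support in $\bigcup_{z\in B}\Gamma_z$. If $\int_If\{s,\tau_s(z')\}\,ds=0$ for $z'$ near $z$, then no covector normal to $\Gamma_z$ belongs to $WF_A(f)$.

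This is the regularity theorem of Mazzucchelli et al.\ (2023) for analytic double fibration transforms that satisfy the Bolker condition. Here the incidence manifold $\{u=\tau_s(z)\}$ submerses onto both $z$ and $(s,u)$. The Bolker condition asks that $(s,\eta)\mapsto\eta\nabla\tau_s(z)$ be an injective immersion for $\eta\ne0$, which follows from (\ref{eq:twist}).

(ii) If a real analytic function $h$ attains its maximum over $\operatorname{supp}f$ at $x$, and $dh(x)\ne0$, then $(x,\pm dh(x))\in WF_A(f)$ (H\"ormander, 1990, Theorem 8.5.6).

Let $H$ be the difference between two candidates for $\cH$. Then $TH$ is constant, and its value at $z_0$ is zero. Put $M(s,u)=\int_0^uH_s$, extended by zero for $s\notin[0,1]$. Let $F\subset[0,1]\times[0,\infty)$ be its support as a distribution. The set
\[
A=\{z\in\cZ:\ u\ge\tau_s(z)\text{ for all }(s,u)\in F\}
\]
is closed in $\cZ$ and contains $z_0$.

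Let $z\in A$, and choose $I\supset[0,1]$ and $B\ni z$ as in (i). Let $f$ be $M$ times a cutoff that is compactly supported in $\bigcup_{z'\in B}\Gamma_{z'}$ and equals one near $\{(s,\tau_s(z)):0\le s\le1\}$. Then (i) applies to $f$. If $\Gamma_z$ met $F$, then (ii) with $h=\tau_s(z)-u$ would contradict (i). So $u-\tau_s(z)$ is bounded away from zero on the closed set $F$, and $z$ is interior to $A$. By connectedness, $A=\cZ$. Hence $M$, and therefore $H$, vanishes almost everywhere on $\Omega$. \qed

\subsection*{Proof of Lemma 2}

Write $F=\sum_lM_l\circ\tau_l$. Choose a nonnegative $\chi\in C_c^\infty(B)$ with $\rho_k>0$ on $I$. Let $a\in L^2(I)$ have integral zero, extend it by zero, and put $g_0=\chi\cdot(a/\rho_k)\circ\tau_k$. Then
\[
\int g_0=0,\qquad \|g_0\|_2\le C\|a\|_2,\qquad \int g_0\,M_k(\tau_k)\,dz=\int aM_k .
\]

For $l\ne k$, the map $(\tau_k,\tau_l)$ is a submersion on $B$. The image of $\chi\,dz$ under it thus has a smooth compactly supported density $q_l$. Hence $\int g_0M_l(\tau_l)\,dz=\int b_lM_l$, where
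\[
b_l(v)=\int\frac{a(u)}{\rho_k(u)}\,q_l(u,v)\,du .
\]
The function $b_l$ is smooth, has integral zero, and is supported in a fixed compact subinterval of $\tau_l(B)$. Each of its derivatives is bounded by a constant times $\|a\|_2$. The function $w_l(v)=\int_v^1b_l$ is supported in the same interval and satisfies the same kind of bounds. Moreover, $\int b_lM_l=\int w_lM_l'$.

The identity $\int w_lM_l'=\int g_lF$ now follows as in (\ref{eq:g}), from $L_lF=M_l'\circ\tau_l$ and a fixed larger cutoff. It has $\|g_l\|_2\le C\|w_l\|_{C^J}\le C\|a\|_2$. Therefore
\[
\Big|\int aM_k\Big|=\Big|\int\Big(g_0-\sum_{l\ne k}g_l\Big)F\Big|\le C\|a\|_2\|F\|_{L^2(B)} .
\]
Taking the supremum over $a$ of norm one proves the lemma. \qed

\subsection*{Proof of Theorem 5}

\emph{Upper bound.} For bounded responses and a finite uniformly bounded class $\mathcal F$, least squares satisfies
\[
E\|\hat f-\mu\|^2\le2\min_{f\in\mathcal F}\|f-\mu\|^2+C(1+\log|\mathcal F|)/n_p
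\]
in the $L^2$ norm of the design (Gy\"orfi et al., 2002, Theorem 7.1). Apply this on $B$, conditionally on the auxiliary sample. The functions $M_k$ are uniformly Lipschitz, $\lambda_1$ is bounded below on $B$, and $E\|\hat\tau-\tau\|_\infty^2=O(\delta^2)$ for small $\epsilon$. Since $\delta^{-1/(\gamma+1)}/n_p=\delta^2$, we obtain $E\|\hat\mu-\mu\|_{L^2(B)}^2=O(\delta^2)$.

By the Lipschitz property again, the same bound holds with $\hat\tau$ replaced by $\tau$ in $\hat\mu$. Absorb the intercept into one summand and apply Lemma 2. For $f=\hat M_k-M_k$, this gives $E\inf_c\|f-c\|^2_{L^2(I)}=O(\delta^2)$.

Divide $I$ into equal intervals of length $h\asymp n_p^{-1/(2\gamma+3)}$. On each, a Taylor polynomial $p$ of fixed degree satisfies $|f-c-p|\le Ch^{\gamma+1}$ and $|f'-p'|\le Ch^\gamma$. Also $\|p'\|_2\le C\|p\|_2/h$ on that interval. Summing gives
\[
\|f'\|_{L^2(I)}\le C\big(h^{-1}\|f-c\|_{L^2(I)}+h^\gamma\big).
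\]
As $\delta\asymp h^{\gamma+1}$, the upper bound follows.

\emph{Lower bound.} Take order $1/h$ disjoint intervals $[v_j,v_j+h]\subset I$ and a nonzero $\phi\in C_c^\infty(0,1)$. For a binary vector $\sigma$ and small $c_0>0$, put
\[
F_\sigma(v)=c_0h^{\gamma+1}\sum_j\sigma_j\phi\{(v-v_j)/h\}.
\]
The binary model with $m(d,v)=1/2+1\{d\ge k\}F_\sigma'(v)$ lies in $\mathcal M_\gamma$ and has $\cH_k=F'_\sigma$. With $\tau_0=1$ and $\tau_{K+1}=0$,
\[
\mathrm{pr}(D=l,Y=1\mid Z,R=1)=\tfrac12(\tau_l-\tau_{l+1})+1\{l\ge k\}\{F_\sigma(\tau_l)-F_\sigma(\tau_{l+1})\}.
\]
The gaps $\tau_l-\tau_{l+1}$ are bounded below. So the Kullback--Leibler divergence of the linked sample from that with $\sigma=0$ is at most $Cc_0^2n_ph^{2\gamma+2}\asymp c_0^2/h$. The auxiliary law does not depend on $\sigma$.

The Varshamov--Gilbert lemma supplies $\exp(c_1/h)$ vectors, including zero, whose functions $F_\sigma'$ are separated in $L^2(I)$ by a constant times $h^\gamma$. For small $c_0$, Fano's method gives the lower bound (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). \qed

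\subsection*{Proof of Theorem 6}

Condition on the halves used for fitting. With probability tending to one, $\hat\tau$ satisfies assumption 3 and the rank condition on $\bar B$. The weight $g$ depends continuously on the derivatives of $\tau$ up to order $2J$, so $\hat g\to g$ uniformly in probability.

Applying (\ref{eq:g}) with first stage $\hat\tau$ and the true $\cH$ gives $\int\hat g\{\omega+\sum_kM_k(\hat\tau_k)\}=\Delta_w$. The conditional bias is therefore exactly
\[
\int\hat g\Big(\frac{\lambda_1}{\hat\lambda_1}-1\Big)(\mu-\hat\mu)
+\sum_k\int\hat g\Big\{M_k(\tau_k)-M_k(\hat\tau_k)-\frac{\lambda_0}{\hat\lambda_0}\hat\cH_k(\hat\tau_k)(\tau_k-\hat\tau_k)\Big\}.
\]
Let $I_k\subset\tau_k(B)$ be a compact interval containing $\tau_k(\operatorname{supp}\chi)$ in its interior. Expand $M_k$ about $\hat\tau_k$, and use the lower bound on $\partial_1\hat\tau_k$ to change variables. With probability tending to one, the bias is at most a constant times
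\[
\|\hat\lambda_1-\lambda_1\|_\infty\|\hat\mu-\mu\|_{L^2(B)}
+\|\hat\tau-\tau\|_\infty\Big\{\|\hat\tau-\tau\|_\infty^{\min(\gamma,1)}+\|\hat\lambda_0-\lambda_0\|_\infty+\sum_k\|\hat\cH_k-\cH_k\|_{L^2(I_k)}\Big\}.
\]
In each product, the first factor is $O_p(n_p^{-(1-\epsilon)/2})$. The second converges at a polynomial rate, by the pilot conditions and the proof of Theorem 5. The bias is thus $o_p(n_p^{-1/2})$ for small $\epsilon$.

The two averaged functions converge in $L^2$, in probability, to $g(Y-\mu)/\lambda_1$ and $g\sum_k\cH_k(\tau_k)\{1(D\ge k)-\tau_k\}/\lambda_0$. Both limits are bounded and have mean zero. By Chebyshev's inequality, replacing the centred functions by these limits costs $o_p(n_p^{-1/2})$. Averaging over the two splits and applying the central limit theorem to the independent samples completes the proof. \qed

\subsection*{Proof of Theorem 7}

Take $\psi\in C_c^\infty(0,1)$ with $\int\psi=1$, and let $N(d'-d)$ be an odd multiple of $\pi$. For small $c_0>0$, the binary models with
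\[
m_\pm(u,v)=\tfrac12\pm c_0N^{-\gamma}\psi(v)\cos\{N(u-d)\}
\]
lie in the H\"older ball. Their values of $\Delta$ differ by $4c_0N^{-\gamma}$.

Since $\partial\tau_s/\partial s$ is bounded below and all derivatives of $\tau$ are bounded, repeated integration by parts in $s$ gives $\sup_z|\mu_+(z)-\mu_-(z)|\le C_jN^{-j}$ for every $j$. The Kullback--Leibler divergence between the two laws of the fused data is therefore $O(n_pN^{-2j})$. It is bounded when $N\asymp n_p^{1/(2j)}$. Le Cam's two-point method then bounds the minimax risk below by a constant times $n_p^{-\gamma/(2j)}$. Taking $j>\gamma/(2c)$ proves the theorem. \qed

\end{document}
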